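# RATE OF CONVERGENCE OF ZOUTENDIJK'S METHODS OF FEASIBLE DIRECTIONS WHEN THE SOLUTION IS NOT A VERTEX

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Zoutendijk's two procedures, with exact line search and an arbitrary normalization set, on twice continuously differentiable convex programs which have a Slater point and a cost that is strongly convex near the solution. Procedure 1 accepts a direction computed from the $\varepsilon$-active constraints when its slope is at least $\varepsilon^q$. In three or more variables, it converges linearly on all nondegenerate problems if and only if $q=1/2$. For the customary values $q\ge1$, there is an open set of problems on which every infinite sequence has error $\exp(-\Theta(\sqrt i))$ after $i$ steps. If degenerate problems are admitted, no exponent guarantees linear convergence, but a variant with two thresholds does. Procedure 2, with extreme solutions of its subproblem, has error of exact order $1/i$ on an open set of problems. Finally, for $1/2\le q\le 1$, the convergence of gradient sampling to a nondegenerate minimizer of a finite maximum of smooth functions is almost surely linear.

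## 1. INTRODUCTION

Pironneau and Polak [9] compared four methods of feasible directions. Their own two methods solve a quadratic program which involves the values of the constraints, and both converge R-linearly* under convexity assumptions. For the two procedures of Zoutendijk [13], which can be run with linear programs, the comparison was incomplete. Procedure 1 was proved to be R-linear under a hypothesis which in effect makes the solution a vertex. Procedure 2, in the form of Topkis and Veinott [11], was known to be sublinear on an example normalized by a cube [8], much as the Frank–Wolfe method is [3]. The case of the Euclidean ball was explicitly left open. We know of no later publication which settles either question.

We answer both under the convexity assumptions of [9], for every normalization set. The behavior of procedure 1 depends on the exponent $q$ in its antijamming test, which in [9] is a positive integer. We exhibit an open set of nondegenerate problems with two constraints on which, for each $q\ge1$, *every* infinite sequence has error $\exp(-\Theta(\sqrt i))$. The same rate occurs for all other $q\ne1/2$, from an open set of starting points. With $q=1/2$, convergence is linear on every nondegenerate problem.

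The cause of the slow rate is the line search, which sees the curvature of the cost and not that of the Lagrangian. A slack of size $\varepsilon$ lets it overshoot repeatedly, until the tangential error has grown to $\sqrt\varepsilon$. About $\log(1/\varepsilon)$ steps are lost in this way each time $\varepsilon$ falls by a fixed factor.

On degenerate problems even $q=1/2$ can fail. We therefore give a variant which tries the two thresholds $\varepsilon^2$ and $\varepsilon$ in Zoutendijk's subproblem. It converges linearly with no assumption on the position of the solution or on its multipliers. For procedure 2 we obtain the exact order $1/i$ when fewer than $n$ constraints are active, one constraint with a positive multiplier has less than twice the curvature of the cost, and extreme solutions of the subproblem are used. In the last part we apply the same reasoning to gradient sampling [1], [2], [6], which can be viewed as procedure 1 with a random active set.

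Several ingredients come from earlier work. The alternative between large and small slopes underlies Lemma 3.2 of [9]. Our distance estimate is a form of Robinson's stability theorem [10], and Lewis and Pirani [7] prove a related property of Goldstein subgradients. Two length scales, one the square of the other, are used by Davis and Jiang [4] to obtain nearly linear convergence in the presence of an active manifold. Zhang and Sra [12] obtain linear convergence without nondegeneracy for a bundle-level method, whose subproblem uses function values. For gradient sampling the closest result is that of Helou, Santos and Simões [5], who prove a linear decrease at iterations whose samples meet certain conditions. Our estimate counts all iterations.

*A sequence converges R-linearly if its error is at most $K\gamma^i$ for some $K<\infty$ and $\gamma\in(0,1)$.

## 2. PRELIMINARIES

Sections 2 to 4 concern the problem

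**2.1** $$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n,$$

under the following hypotheses, which are those of [9].

**2.2 Assumptions**

(i) The functions $f^0,\dots,f^m$ are convex and of class $C^2$.

(ii) Some point $\bar z$ satisfies $f^j(\bar z)<0$ for $j=1,\dots,m$.

(iii) There is a unique solution $\hat z$, and $\nabla^2f^0(\hat z)$ is positive definite. ¤

We normalize $f^0(\hat z)=0$, so that $f^0(z)$ is the error in cost, and write
$$g_j=\nabla f^j(\hat z),\qquad A_j=\nabla^2f^j(\hat z),\qquad s_j(z)=-f^j(z)\quad(j\ge1).$$
A *multiplier* is a vector $\lambda\ge0$ with $\sum_{j=0}^m\lambda^j=1$, $\sum\lambda^jg_j=0$ and $\lambda^jf^j(\hat z)=0$ for all $j$. Multipliers exist, and (ii) implies $\lambda^0>0$. The Lagrangian $L=\sum\lambda^jf^j$ is nonnegative.

The feasible level sets of $f^0$ are compact. All iterates lie in one of them, which we fix. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. The positive constants $c,C$ may change from line to line. They depend only on the problem, the level set and the parameters of the algorithm. On the level set we have

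**2.3** $$\|z-\hat z\|^2\lesssim f^0(z)\lesssim\|z-\hat z\|,\qquad \sum_{j\ge1}\lambda^js_j(z)\le\lambda^0f^0(z).$$

In particular, R-linear convergence in cost and in norm are equivalent.

The normalization set $S$ is a compact convex neighborhood of the origin. Let $w$ and $W$ be the least and greatest norms of its boundary points. Put $I(z,\varepsilon)=\{j\ge1\mid s_j(z)\le\varepsilon\}$. The two direction finding subproblems are

**2.4** $$-\sigma(z,\varepsilon)=\min_{h\in S}\max\{\langle\nabla f^j(z),h\rangle\mid j\in I(z,\varepsilon)\cup\{0\}\},$$

**2.5** $$-\tilde\sigma(z)=\min_{h\in S}\max\{\langle\nabla f^0(z),h\rangle;\ f^j(z)+\langle\nabla f^j(z),h\rangle,\ j=1,\dots,m\}.$$

By the minimax theorem, the *slope* $\sigma(z,\varepsilon)$ lies between $w$ and $W$ times the distance from the origin to the convex hull of the gradients in (2.4).

**2.6 Algorithm**

*Step 0:* Choose $S$, $\varepsilon>0$, $\beta\in(0,1)$, a real $q>0$, a feasible $z_0$ and a version $p\in\{\mathrm{Z1},\mathrm{Z2},\mathrm{TT}\}$. Set $i=0$.

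*Step 1:* If $\sigma(z_i,0)=0$, stop; in this case $z_i=\hat z$.

*Step 2 (Z1):* While $\sigma(z_i,\varepsilon)<\varepsilon^q$, replace $\varepsilon$ by $\beta\varepsilon$. Then let $h_i$ solve (2.4) at $(z_i,\varepsilon)$.

*Step 2 (Z2):* Let $h_i$ solve (2.5) at $z_i$.

*Step 2 (TT):* If $\sigma(z_i,\varepsilon^2)\ge\sqrt\varepsilon$, let $h_i$ solve (2.4) at $(z_i,\varepsilon^2)$. Otherwise, if $\sigma(z_i,\varepsilon)\ge\varepsilon$, let $h_i$ solve (2.4) at $(z_i,\varepsilon)$. If both tests fail, replace $\varepsilon$ by $\beta\varepsilon$ and repeat this step.

*Comment:* Z1 and Z2 are Zoutendijk's procedures as stated in [9]. TT is the new two-threshold version.

*Step 3:* Set $\varepsilon_i=\varepsilon$. Let $z_{i+1}=z_i+\mu_ih_i$ minimize $f^0$ on the feasible part of the ray $z_i+\mu h_i$, $\mu\ge0$. Increase $i$ by one and go to Step 1. ¤

We call $\varepsilon_i$ the *parameter* of the $i$-th step.

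**2.7 Lemma:** A line search along a solution of (2.4), with slope $\sigma=\sigma(z,\varepsilon)$, lowers $f^0$ by at least $c\,\sigma\min\{\sigma,\varepsilon\}$. If $z$ is near $\hat z$ and $I(z,\varepsilon)$ contains every constraint active at $\hat z$, it lowers $f^0$ by at least $c\sigma^2$.

*Proof:* For $j\in I(z,\varepsilon)\cup\{0\}$ and $\mu\le c\sigma$, Taylor's formula gives $f^j(z+\mu h)\le f^j(z)-\mu\sigma/2$. The other constraints remain satisfied for $\mu\le c\varepsilon$, and in the second case for $\mu\le c$. ¤

**2.8 Lemma:** Let $z$ be in the level set, and put $I=I(z,\varepsilon)$ and $\sigma=\sigma(z,\varepsilon)$.

(i) There is an $\eta>0$ such that, for $z$ near $\hat z$, we have $\sigma\ge\eta$ if $0\notin\operatorname{co}\{g_j\mid j\in I\cup\{0\}\}$, and $\sigma\lesssim\|z-\hat z\|$ otherwise.

(ii) If $\varepsilon$ and $\sigma$ are small enough, then $f^0(z)\lesssim\varepsilon+\sigma^2$.

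(iii) If $\varepsilon$ and $\sigma$ are small enough, then $\|z-\hat z\|\lesssim\varepsilon+\sigma$.

*Proof:* Part (i) holds because the gradients are locally Lipschitz and there are finitely many sets $I$.

Put $r=\|z-\hat z\|$. Choose convex weights $u^j$ on $I\cup\{0\}$ such that $e=\sum u^j\nabla f^j(z)$ has norm at most $\sigma/w$. Convexity gives, for every $y$,
$$\sum u^jf^j(y)\ge u^0f^0(z)-\varepsilon-\|e\|\,\|y-z\|.$$
Taking $y=\bar z$ shows that $u^0\ge c$ when $\varepsilon$ and $\sigma$ are small. Taking $y=\hat z$ then gives $f^0(z)\lesssim\varepsilon+\sigma r$, and (ii) follows from (2.3).

By (ii), $r$ is small, so all constraints in $I$ are active at $\hat z$. By (i), some multiplier is supported in $I\cup\{0\}$. Hence $g_0$, and with it $\hat e=\sum u^jg_j$, lies in the span of $\{g_j\mid j\in I\}$. We can therefore write $\hat e=\sum_{j\in I}\alpha_jg_j$ with $|\alpha_j|\lesssim\|\hat e\|\lesssim\sigma+r$. For $j\in I$ we also have $|\langle g_j,z-\hat z\rangle|\lesssim\varepsilon+r^2$. Since the gradients are monotone, $u^0\ge c$ and $A_0$ is positive definite,
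$$r^2\lesssim\langle e-\hat e,z-\hat z\rangle\lesssim\sigma r+(\sigma+r)(\varepsilon+r^2).$$
The term $(\sigma+r)r^2$ can be absorbed on the left, and (iii) follows. ¤

**2.9 Lemma:** For an infinite sequence constructed by (2.6 Z1) or (2.6 TT), we have $\varepsilon_i\to0$ and $z_i\to\hat z$. For (2.6 Z1), moreover,

**2.10** $$f^0(z_i)\lesssim\varepsilon_i+\varepsilon_i^{2q}\quad\text{for all large }i.$$

*Proof:* By (2.7), only finitely many steps can have the same parameter, so $\varepsilon_i\to0$. For large $i$, the value $\varepsilon_i/\beta$ was rejected at some $z_k$ with $k\le i$. Apply (2.8 ii) at that point and use $f^0(z_i)\le f^0(z_k)$. ¤

## 3. THE ZOUTENDIJK PROCEDURE 1

We call (2.1) *nondegenerate* if the constraints active at $\hat z$ have linearly independent gradients and positive multipliers. Their number may be anything from $0$ to $n$.

**3.1 Theorem:** Suppose that (2.2) holds and that the problem is nondegenerate. Then there is a $\gamma<1$ such that every infinite sequence constructed by (2.6 Z1) with $q=1/2$ satisfies $f^0(z_{i+1})\le\gamma f^0(z_i)$ for all large $i$.

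*Proof:* For large $i$, the set $I(z_i,\varepsilon_i)$ consists of constraints active at $\hat z$. If it contains all of them, the step lowers $f^0$ by at least $c\sigma^2\ge c\varepsilon_i$. If it omits one, it supports no multiplier. Then $\sigma\ge\eta$, and by (2.7) the decrease is again at least $c\varepsilon_i$. By (2.10), $f^0(z_i)\lesssim\varepsilon_i$. ¤

We now show that no other exponent has this property. Consider a nondegenerate problem with $n\ge3$ and $m=2$ in which both constraints are active. Let $T$ be the orthogonal complement of $g_1,g_2$, let $P$ be the orthogonal projection onto $T$, and let $A=\sum\lambda^jA_j$. Denote by $A_T$ the restriction of $PA$ to $T$, and by $\kappa$ its condition number. For $j=1,2$, let $H_j$ be the set of minimizers of $\max\{\langle g_0,h\rangle,\langle g_j,h\rangle\}$ over $S$.

**3.2 Assumption:** The problem is of the kind just described, and:

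(i) as quadratic forms on $T$, $\ A_2\prec2A_0\prec A$ and $A_1\prec2A$;

(ii) $\langle g_1+g_2,h\rangle<0$ for all $h\in H_2$;

(iii) there is a unit vector $\bar v\in T$ with $\langle A\bar v,h\rangle>6\sqrt\kappa\,W\|g_1\|/(\beta w)$ for all $h\in H_1\cup H_2$. ¤

**3.3 Lemma:** For every $n\ge3$, $S$ and $\beta$, some problem with strictly convex quadratic data satisfies (2.2) and (3.2). These assumptions persist under convex $C^2$ perturbations of the data which are small in the $C^2$ norm near $\hat z$.

*Proof:* Let $e_k$ be the coordinate vectors and put $\tau=w/(4W)$. Take $f^j(z)=\langle g_j,z\rangle+\frac12\langle z,A_jz\rangle$, where
$$g_0=e_1,\quad g_1=-\tau(e_1+e_2),\quad g_2=e_2,\qquad A_1=B,\quad A_0=A_2=B/8,$$
$$\langle z,Bz\rangle=(z^3-Rz^1)^2+\sum_{k\ne3}(z^k)^2 .$$
Then $\hat z=0$, $\lambda=(\tau,1,\tau)/(1+2\tau)$ and $\kappa=1$. Also $A=\theta B$ with $2/3\le\theta\le1$, which gives (i).

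For $h\in H_2$ we have $\langle g_2,h\rangle\le-w/\sqrt2$ and $\langle g_1,h\rangle\le\sqrt2\,w/4$, which gives (ii).

On $H_1\cup H_2$ the coordinate $h^1$ is bounded above by a negative number independent of $R$. Since $\langle Be_3,h\rangle=h^3-Rh^1$, condition (iii) holds with $\bar v=e_3$ for large $R$.

Under perturbation, the implicit function theorem for the Kuhn–Tucker equations shows that $\hat z$, $\lambda$ and $T$ vary continuously. The compact sets $H_j$ vary upper semicontinuously, and all the inequalities are strict. ¤

Call a step of (2.6 Z1) *full* if it uses $I=\{1,2\}$, and *partial* otherwise. A full step is *blocked* if it ends with $s_1=0$, and *free* otherwise. Write $\sigma(z)$ for the slope with $I=\{1,2\}$.

Near $\hat z$ every other set $I$ has slope at least $\eta$. A small $\varepsilon$ is therefore reduced only when both slacks are at most $\varepsilon$ and $\sigma(z)<\varepsilon^q$.

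Let $x(z)$ be the shortest vector in the affine hull of the three gradients $\nabla f^j(z)$. It is the projection of $\nabla L(z)$ onto the subspace $T(z)$ orthogonal to their differences. Since $T(\hat z)=T$ and $\nabla L(\hat z)=0$, the map $x$ is of class $C^1$ near $\hat z$, with $x(\hat z)=0$ and derivative $PA$ at $\hat z$. The barycentric coordinates of $x(z)$ are close to $\lambda$, so $x(z)$ belongs to the convex hull. Hence

**3.4** $$w\|x(z)\|\le\sigma(z)\le W\|x(z)\|,\qquad E(z):=\tfrac12\langle Px(z),A_T^{-1}Px(z)\rangle\asymp\sigma(z)^2 .$$

The next two lemmas assume (2.2) and (3.2), and concern steps taken near $\hat z$ with a small parameter $\varepsilon$. A superscript $+$ denotes the value after the step.

**3.5 Lemma:**

(i) Every full step satisfies $E^+\asymp E$, $\ s_2^+-s_2\asymp E$ and $|s_1^+-s_1|\lesssim E$.

(ii) A free step satisfies $s_1^+<s_1$ and $E^+\ge(1+c)E$.

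(iii) A full step with $s_1\le cE$ is blocked and satisfies $E^+\le(1-c)E$.

*Proof:* All three products $\langle\nabla f^j(z),h\rangle$ equal $-\sigma$. Otherwise $h$ would minimize over $S$ the maximum of two of them. That minimum is at most $-c$, whereas $\sigma$ is small. Thus $h\in T(z)$. Moreover $w\le\|h\|\le W$, because $h$ lies on the boundary of $S$.

Put $v=Ph=h+o(1)$, where $o(1)$ refers to $z\to\hat z$, and define
$$a=\langle v,Av\rangle,\qquad b_j=\langle v,A_jv\rangle/a,\qquad D=\sigma^2/a\asymp E,\qquad\mu=\omega\sigma/a .$$
From (3.2 i) and $\sum\lambda^jb_j=1$ we obtain $b_2<2b_0<1<b_1<2$. These inequalities have uniform margins, and $b_0\ge c$. For bounded $\omega$,

**3.6** $$f^j(z+\mu h)-f^j(z)=-\omega D\left[1-\tfrac12\big(b_j+o(1)\big)\omega\right].$$

The minimum of $f^0$ on the whole ray occurs at $\omega=1/b_0+o(1)\ge2+c$. Up to that point the bracket for $j=2$ is at least $c$, so only constraint 1 can stop the step.

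A free step thus has $\omega\ge2+c$, and by (3.6) it lowers $s_1$ by at least $cE$. A blocked step satisfies
$$\omega\left[\tfrac12\big(b_1+o(1)\big)\omega-1\right]=s_1/D .$$
Hence it has $\omega\ge1+c$, and it has $\omega\le2-c$ when $s_1/E$ is small. This proves the statements about the slacks.

Next, $Px^+=Px+\mu A_Tv+o(\sigma)$ and $\langle Px,v\rangle=-\sigma+o(\sigma)$. Therefore
$$E^+=E-\tfrac12D+\tfrac12D(\omega-1)^2+o(E).$$
The Schwarz inequality gives $D\le2E+o(E)$. The statements about $E^+$ now follow from the bounds on $\omega$. ¤

**3.7 Lemma:**

(i) Every partial step satisfies $\mu\asymp f^0(z)-f^0(z^+)\gtrsim\varepsilon$.

(ii) If $I=\{j\}$ and $k$ is the other constraint, then $s_k^+=0$ and $s_j^+\gtrsim s_k$, and $\lambda^1s_1+\lambda^2s_2$ decreases by at least $cs_k$.

(iii) If $I=\{2\}$, then $s_2^+>\varepsilon$.

*Proof:* In a fixed neighborhood of $\hat z$, the cost and the constraints in $I$ decrease along the ray at a rate of at least $\eta/2$. Since $f^0(z)$ is small and $f^0\ge0$ at feasible points, a constraint outside $I$ stops the step within that neighborhood. Its slack exceeded $\varepsilon$, and (i) follows.

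In (ii) we get $s_j^+\gtrsim\mu\gtrsim s_k$. The last assertion of (ii) follows from $\lambda^1s_1+\lambda^2s_2=\lambda^0f^0-L$ and $\nabla L=o(1)$.

In (iii), $h$ is close to $H_2$. By (3.2 ii), $s_1+s_2$ increases along the step, and it exceeded $\varepsilon$ at the start. ¤

**3.8 Theorem:** Suppose that (2.2) and (3.2) hold. Let $\{z_i\}$ be an infinite sequence constructed by (2.6 Z1) with $q\ne1/2$. If $q<1$, suppose also that infinitely many steps are full. Then

**3.9** $$e^{-C\sqrt i}\le f^0(z_i)\le e^{-c\sqrt i}\quad\text{for all large }i.$$

For each $q\neq1/2$ and each initial $\varepsilon$, these hypotheses on the sequence hold for all $z_0$ in a nonempty open set.

*Proof:* In parts (a) to (e) we take $q>1/2$ and consider only large $i$. By (2.10), $f^0(z_i)\lesssim\varepsilon_i$, and hence $E(z_i)\lesssim\varepsilon_i$.

(a) *At most $C\log(1/\varepsilon)$ steps have parameter $\varepsilon$.* By (3.7 i), a bounded number of them are partial. By (3.5), a run of full steps consists of free steps followed by blocked steps. The quantity $E$ grows geometrically during the free steps, and decays geometrically after the first blocked step. At the start of each full step, $\varepsilon^{2q}\lesssim E\lesssim\varepsilon$. This proves (a).

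(b) *Exits.* There are infinitely many partial steps, since full steps increase $s_2$ and require $s_2\le\varepsilon_i\to0$.

After a partial step one slack is zero. We claim that $I=\emptyset$ does not occur once a slack has been zero. Both slacks can then be positive only after a run of free steps which began with $s_2=0$. By (3.5), such a run decreases $s_1$ and ends with $s_2\lesssim E$. If $s_1>\varepsilon$ at its end, then $\varepsilon$ has just been reduced. In that case $E\lesssim\varepsilon^{2q}$, so $s_2<\varepsilon$. This proves the claim.

Call an iterate an *exit with parameter $\varepsilon$* if it is reached by a partial step with parameter $\varepsilon$ and has both slacks at most $\varepsilon$. Once partial steps begin, they continue with the same parameter until an exit is reached. By (3.7 iii), the last of them has $I=\{1\}$. Hence every exit satisfies

**3.10** $$s_2=0,\qquad c\varepsilon\le s_1\le\varepsilon .$$

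By (3.5 i), $s_1+Cs_2$ does not decrease during full steps, for a suitable $C$. The larger slack therefore stays above $c\varepsilon$ until the next partial step. A parameter is reduced only when it is at least as large as both slacks, so *the parameters of consecutive exits have bounded ratio*. Using (2.3), we also obtain

**3.11** $$f^0(z_i)\asymp\varepsilon_i .$$

(c) *Peaks.* Call $\varepsilon$ a *peak value* if some step with parameter $\varepsilon$ ends with $E\ge c_1\varepsilon$, where $c_1$ is a sufficiently small constant. Follow the sequence from an exit to the point $z'$ at which the next partial step begins. There are three possibilities.

- A blocked step occurs. Then the slack $s_1$ in (3.10) has been used up by steps which each change it by $O(E)$, while $E$ grows geometrically. The parameter of the first blocked step is therefore a peak value.
- No blocked step occurs, and the parameter $\varepsilon$ is not reduced at $z'$. Then $z'$ was reached by a free step and $\varepsilon<s_2\lesssim E$. So $\varepsilon$ is a peak value.
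- No blocked step occurs, and the parameter is reduced at $z'$ to a value $\varepsilon$. We then call the exit *abortive*. Here $\sigma(z')<(\varepsilon/\beta)^q$. As in (b), $s_2<\varepsilon$, and so $s_1>\varepsilon$.

(d) *The number of consecutive abortive exits is bounded.* First let $q\ge1$. Take an abortive exit, with $z'$ and $\varepsilon$ as above, so that $\|x(z')\|\le\varepsilon/(\beta w)$.

Each partial step changes $\langle\bar v,x\rangle$ by $\mu(\langle A\bar v,h\rangle+o(1))$, with $h$ close to $H_1\cup H_2$. The step from $z'$ uses up a slack $s_1>\varepsilon$, so it has $\mu\ge\varepsilon/(2W\|g_1\|)$. By (3.2 iii), the next exit therefore satisfies
$$\|Px\|\ge\langle\bar v,x\rangle\ge\frac{(3\sqrt\kappa-1)\,\varepsilon}{\beta w}\ge\frac{\sqrt\kappa\,\varepsilon}{w}.$$
Free steps increase $E$, so they keep $\|Px\|\ge\varepsilon/w$, and hence $\sigma\ge\varepsilon\ge\varepsilon^q$. Thus this next exit is not abortive.

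Now let $1/2<q<1$. Take a full step, with parameter $\varepsilon$, which is followed by a partial step. By (3.5 i), it ends with $\sqrt E\gtrsim\varepsilon^q$.

As long as the subsequent exits are abortive, only free and partial steps occur. The free steps increase $E$. By (3.7 i), the partial steps change $\sqrt E$ by $O(\varepsilon)=o(\varepsilon^q)$ in all. Hence $\sigma\gtrsim\varepsilon^q$ throughout, and the parameter stays above $c\varepsilon$. Each abortive exit multiplies the parameter by at most $\beta$, so their number is bounded. Every exit which is not abortive is followed by a full step, and the argument can then be repeated.

(e) *Counting.* By (b), (c) and (d), the peak values tend to zero and consecutive ones have bounded ratio.

Let $\varepsilon$ be a peak value. The first step with this parameter starts with $\|x\|\lesssim\varepsilon^q$, and every step with this parameter satisfies $\|x^+\|\le C\|x\|+C\varepsilon$. Since $\min\{q,1\}>1/2$, at least $c\log(1/\varepsilon)$ steps are needed to reach $\|x\|\gtrsim\sqrt\varepsilon$.

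Summing over the peak values gives $i\gtrsim\log^2(1/\varepsilon_i)$, and (a) gives the reverse inequality. With (3.11), this proves (3.9) for $q>1/2$.

(f) *The case $q<1/2$.* Let $\sigma_k$ be the slope at the start of the $k$-th full step, with $k$ large. Both slacks there are at most $\varepsilon\le\sigma_k^{1/q}=o(\sigma_k^2)$, and $f^0\lesssim\sigma_k^2$ by (2.8 ii). By (3.5), the step multiplies $E$ by a factor in $[c,1-c]$ and ends with $s_1=0$ and $s_2\asymp\sigma_k^2$.

The partial steps which follow have total length $O(\sigma_k^2)$, so they change $E$ by a factor $1+o(1)$. Hence $\log(1/\sigma_k)\asymp k$. Until the next full step, $\sigma\asymp\sigma_k$ and $f^0\asymp\sigma_k^2$.

The parameter during these partial steps is at most $\sigma_k^{1/q}$. It is also at least $c\sigma_k^{1/q}$, because it was last reduced at a point where $\sigma\gtrsim\sigma_k$. By (3.7 ii), each partial step multiplies $\lambda^1s_1+\lambda^2s_2$ by a factor in $[c,1-c]$. The number of these steps is therefore of order $\log(\sigma_k^2/\sigma_k^{1/q})\asymp k$. Thus $i\asymp k^2$, and (3.9) follows.

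(g) *Starting points.* Fix $b>\max\{2,1/q\}$, and consider the points $z_0$ near $\hat z$ with $0<s_j(z_0)<\sigma(z_0)^b$ for $j=1,2$. They form an open set. It is nonempty, because the manifold $s_1=s_2=0$ has positive dimension and $\sigma>0$ on it except at $\hat z$. From such a point the first step is full and blocked, and its parameter is small.

If $q\ge1$, then $I=\emptyset$ never occurs, as shown in (b). By (3.5) and (3.7), one slack is always positive, so the sequence is infinite.

If $q<1$, a full step with slope $\sigma$ ends with $\|x\|\gtrsim\sigma$ and $f^0\lesssim\sigma^{1/q}+\sigma^2=o(\sigma)$. By (3.7 i), partial steps alone can then neither reach $\hat z$ nor converge to it. So every full step is eventually followed by another. ¤

**3.12 Corollary:** Fix $n\ge3$, $S$, $\beta$ and the initial $\varepsilon$. Algorithm (2.6 Z1) converges R-linearly from every feasible point, on every nondegenerate problem satisfying (2.2), if and only if $q=1/2$. ¤

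Nondegeneracy cannot be dropped from Theorem (3.1).

**3.13 Theorem:** For every normalization set $S\subset\mathbb R^3$, there is a problem satisfying (2.2) on which (2.6 Z1), with $q=1/2$, can construct a sequence with $f^0(z_i)\asymp i^{-12}$. If $S$ is strictly convex, this sequence is determined by its first point.

*Proof:* Choose orthonormal coordinates in which $-we_3$ is a boundary point of $S$. Then $S$ lies in the half-space $h^3\ge-w$. Take the constraints $f^1=-z^1$ and $f^2=-z^2$. Let $j(i)$ be 1 for odd $i$ and 2 for even $i$. Numbering the iterates from a large $i_0$, put
$$z_i=i^{-6}e_3+i^{-9}e_{j(i)} .$$

Let $h_i$ be the boundary point of $S$ in the direction $z_{i+1}-z_i$. Its first two coordinates are $O(i^{-2})$, and its coordinate $j(i+1)$ is at least $ci^{-2}$. Let $-\nu_i$ be an outer unit normal to $S$ at $h_i$. Then $-\langle\nu_i,h_i\rangle\ge w$. This forces $\nu_i^3>0$, and so
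$$w\le w\nu_i^3+Ci^{-2}\|\nu_i-e_3\| .$$
Since $1-\nu_i^3=\frac12\|\nu_i-e_3\|^2$, we get $\nu_i=e_3+O(i^{-2})$. Hence $d_i=i^{-6}\nu_i-z_i=O(i^{-8})$.

Let $\chi$ be a smooth function supported in the unit ball with $\chi(0)=1$, and define
$$f^0(z)=\tfrac12\|z\|^2+\sum_{i\ge i_0}\langle d_i,z-z_i\rangle\,\chi\big(i^7(z-z_i)\big).$$
The terms of the sum have disjoint supports which avoid the origin, and the $i$-th term has $C^2$ norm $O(1/i)$. For large $i_0$, therefore, (2.2) holds with $\hat z=0$. Moreover $\nabla f^0(z_i)=i^{-6}\nu_i$.

All slopes at $z_i$ are at most $Wi^{-6}$. Thus $\varepsilon_i\le W^2i^{-12}<i^{-9}$, and $I=\{j(i+1)\}$. The vector $h_i$ minimizes $\langle\nabla f^0(z_i),h\rangle$ over $S$. The constraint term in (2.4) is smaller at $h_i$, being at most $-ci^{-2}$. So $h_i$ solves (2.4), uniquely if $S$ is strictly convex.

The ray leaves the feasible set at $z_{i+1}$, where $f^0$ is still decreasing along it. Hence $z_{i+1}$ is the next iterate. ¤

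## 4. THE ZOUTENDIJK PROCEDURE 2 AND THE TWO-THRESHOLD METHOD

For procedure 2 we require that $h_i$ be an extreme point of the solution set of (2.5). This is automatic when the solution is unique, and the simplex method ensures it when $S$ is a polytope. The curvature hypothesis below holds in particular when $f^k$ is affine.

**4.1 Theorem:** Suppose that (2.2) holds, and let $\{z_i\}$ be an infinite sequence constructed by (2.6 Z2). Then $f^0(z_i)\le C/i$. Suppose in addition that

(i) fewer than $n$ constraints are active at $\hat z$;

(ii) for some multiplier $\lambda$ and some $k\ge1$, we have $\lambda^k>0$ and $A_k\prec2A_0$;

(iii) the directions are extreme solutions of (2.5).

Then $f^0(z_i)\ge c/i$ for all large $i$. Under (i) to (iii), every feasible $z_0\ne\hat z$ close enough to $\hat z$ gives an infinite sequence.

*Proof:* Let $z$ be an iterate, and write $\tilde\sigma=\tilde\sigma(z)$. For small $c$, the point $y=\hat z+cf^0(z)(\bar z-\hat z)$ satisfies $f^0(y)\le f^0(z)/2$ and $s_j(y)\gtrsim f^0(z)$ for all $j$. Substituting a small fixed multiple of $y-z$ in (2.5) gives $\tilde\sigma\gtrsim f^0(z)$.

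For $\mu\le1$ and $j\ge1$ we have
$$f^j(z+\mu h)\le(1-\mu)f^j(z)-\mu\tilde\sigma+C\mu^2 .$$
Hence $\mu=c\tilde\sigma$ is feasible, and
$$f^0(z)-f^0(z^+)\gtrsim\tilde\sigma^2\gtrsim f^0(z)^2 .$$
This proves the upper bound. It also shows that $\tilde\sigma$ is small near $\hat z$.

Now let $z$ be near $\hat z$. We need two facts. The first is that $\langle\nabla f^0(z),h\rangle=-\tilde\sigma$. Otherwise $h$ would minimize the maximum of the constraint terms alone, and by (2.2 ii) that minimum is at most $-c$.

The second is that $\|h\|\ge c$. A short solution $h$ is interior to $S$, and the constraints inactive at $\hat z$ do not attain the maximum at $h$. Optimality then makes the gradients at $z$ of the cost and of the remaining constraints linearly dependent. By (i), some nonzero vector is orthogonal to all of them. Moving $h$ slightly in either direction along this vector gives further solutions, contrary to (iii).

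Put $d=z^+-z=\mu h$, so that $\mu\lesssim\|d\|$. The line search gives $\langle\nabla f^0(z^+),d\rangle\le0$, and hence
$$\mu\tilde\sigma\ge\langle d,A_0d\rangle-o(\|d\|^2).$$
From convexity and (2.5) we also have
$$f^0(z^+)\ge f^0(z)-\mu\tilde\sigma,\qquad s_k^+\ge s_k-\mu s_k+\mu\tilde\sigma-\tfrac12\langle d,A_kd\rangle-o(\|d\|^2).$$
Choose $\theta\in(0,1)$ with $(1-\theta)A_0\succ\frac12A_k$, and put $V=s_k+\theta f^0$. The last three inequalities yield

**4.2** $$V^+-V\ge c\|d\|^2-Cs_k\|d\|\ge-CV^2 .$$

Near $\hat z$, therefore, $V$ remains positive, and $1/V$ increases by at most a constant at each step. By (2.3), $V\asymp f^0$, and the remaining assertions follow. ¤

We turn to the two-threshold method. The failure of its second test bounds the distance to the solution. The failure of its first test then bounds the error in cost.

**4.3 Theorem:** Suppose only that (2.2) holds, and let $S$ be any normalization set. Then there is a $\gamma<1$ such that every infinite sequence constructed by (2.6 TT) satisfies $f^0(z_{i+1})\le\gamma f^0(z_i)$ for all large $i$. In particular, $z_i\to\hat z$ R-linearly.

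*Proof:* Suppose that both tests fail at $z$ for a small $\varepsilon$. Since $\sigma(z,\varepsilon)<\varepsilon$, Lemma (2.8 iii) gives $\|z-\hat z\|\lesssim\varepsilon$. Since $\sigma(z,\varepsilon^2)<\sqrt\varepsilon<\eta$, Lemma (2.8 i) gives $\sigma(z,\varepsilon^2)\lesssim\varepsilon$. Applying (2.8 ii) with the threshold $\varepsilon^2$, we obtain $f^0(z)\lesssim\varepsilon^2$. As in the proof of (2.9), it follows that

**4.4** $$f^0(z_i)\lesssim\varepsilon_i^2,\qquad\|z_i-\hat z\|\lesssim\varepsilon_i\quad\text{for all large }i.$$

If $h_i$ is accepted by the first test, its slope is at least $\sqrt{\varepsilon_i}$. By (4.4), this excludes the second alternative in (2.8 i), so the slope is at least $\eta$. By (2.7), the step lowers $f^0$ by at least $c\varepsilon_i^2$.

If $h_i$ is accepted by the second test, both its slope and its threshold are at least $\varepsilon_i$, and (2.7) gives the same decrease. Comparison with (4.4) completes the proof. ¤

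## 5. GRADIENT SAMPLING

Theorem (4.3) succeeds by offering a second active set. A random choice of the active set can serve the same purpose. In this section we drop (2.2) and minimize a locally Lipschitz function $\psi$ which is of class $C^1$ on an open set $\Omega\subset\mathbb R^n$ of full measure. The algorithm is the standard one [2], [6], in which the sampling radius and the tolerance are reduced by the factors $\beta$ and $\beta^q$. Equal factors correspond to $q=1$.

**5.1 Algorithm**

*Step 0:* Choose $z_0\in\Omega$, numbers $\varepsilon_0,\nu,q>0$ and $\alpha,\beta,\xi\in(0,1)$, and an integer $N\ge n+1$. Set $i=0$.

*Step 1:* Draw $N$ points independently and uniformly from the ball $B(z_i,\varepsilon_i)$. Let $g$ be the shortest convex combination of the gradients of $\psi$ at these points and at $z_i$.

*Step 2:* If $\|g\|\le\nu\varepsilon_i^q$, set $z_{i+1}=z_i$ and $\varepsilon_{i+1}=\beta\varepsilon_i$, and go to Step 4.

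*Step 3:* Find the largest $t\in\{1,\xi,\xi^2,\dots\}$ with $\psi(z_i-tg)<\psi(z_i)-\alpha t\|g\|^2$. Set $z_{i+1}=z_i-tg$ and $\varepsilon_{i+1}=\varepsilon_i$. If $z_{i+1}\notin\Omega$, replace it, as in [2], by a nearby point of $\Omega$ which satisfies the same inequality.

*Step 4:* Increase $i$ by one and go to Step 1. ¤

**5.2 Assumption:** Near $\hat z$ we have $\psi=\max\{f^0,\dots,f^m\}$, where the $f^j$ are of class $C^2$, not necessarily convex, and vanish at $\hat z$. The vectors $g_j=\nabla f^j(\hat z)$ are affinely independent, and $\sum\lambda^jg_j=0$ for positive weights $\lambda^j$ with sum 1. The Hessian of $L=\sum\lambda^jf^j$ at $\hat z$ is positive definite on the orthogonal complement of the $g_j$. ¤

These are the usual second order conditions, and they imply $\psi(z)\gtrsim\|z-\hat z\|^2$ near $\hat z$.

**5.3 Theorem:** Suppose that (5.2) holds and that $1/2\le q\le1$. Then there is a constant $\gamma<1$ such that, almost surely on the event $z_i\to\hat z$, the sequence constructed by (5.1) satisfies $\psi(z_i)\le\gamma^i$ for all large $i$.

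*Proof:* Put $s_j=\psi-f^j$ and $s=\max_js_j$. As in Section 3, let $x(z)$ be the shortest vector in the affine hull of the $\nabla f^j(z)$. By (5.2), the map $z\mapsto(x,f^1-f^0,\dots,f^m-f^0)$ has an injective derivative at $\hat z$. Hence $\|z-\hat z\|\lesssim\|x\|+s$ near $\hat z$, and

**5.4** $$\psi=L+\sum\lambda^js_j\lesssim\|x\|^2+s .$$

By affine independence, there are unit vectors $d_j$ with $\langle g_j-g_k,d_j\rangle>0$ for all $k\ne j$. There is therefore a $c_0\in(0,1/2)$ with the following property. If $z$ is near $\hat z$, $\rho$ is small and $s_j(z)\le c_0\rho$, then $f^j$ is the only maximal function on the ball $B_j=B(z+\rho d_j/2,c_0\rho)$.

Consider an iteration at such a point $z$, with radius $\varepsilon$. For a small constant $\delta>0$, put
$$\rho=\delta\varepsilon,\qquad\tau=\delta\min\{c_0\varepsilon,\psi(z)\},\qquad J=\{j\mid s_j(z)\le\tau\}.$$
With probability at least $\pi=(c_0\delta)^{nN}$, all the sample points lie in $\bigcup_{j\in J}B_j$ and each of these balls contains one.

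Suppose that this happens and that $\varepsilon$ is not reduced. Since $q\le1$, we have $\|g\|\gtrsim\varepsilon$. For small $\delta$ and $j\in J$, the minimality of $g$ then gives
$$\langle\nabla f^j(z),g\rangle\ge\|g\|^2-C\rho\|g\|\ge\tfrac12(1+\alpha)\|g\|^2 .$$
Consequently

**5.5** $$f^j(z-tg)<\psi(z)-\alpha t\|g\|^2$$

for all $j\in J$ and $0<t\le c$. There are two cases.

- If $J$ contains all indices, then $s\le\delta\psi$, and (5.4) gives $\|x\|^2\gtrsim\psi$. Since $\|x\|\le\|g\|+C\rho\le2\|g\|$, the step lowers $\psi$ by at least $c\psi$.
- If $J$ omits an index, then $0\notin\operatorname{co}\{g_j\mid j\in J\}$, so $\|g\|\ge c$. The functions outside $J$ satisfy (5.5) for $t\le c\tau$. The step therefore lowers $\psi$ by at least $c\tau$.

Call an iteration *successful* if it reduces $\varepsilon$ or lowers $\psi$ by at least $c\min\{\varepsilon,\psi\}$. We have shown that, in a fixed neighborhood of $\hat z$, the conditional probability of success is at least $\pi$. Apply the strong law of large numbers for bounded martingale differences. Almost surely on the event $z_i\to\hat z$, at least $\pi i/2$ of the first $i$ iterations are successful, for all large $i$.

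Next, $\psi(z_i)\le C\varepsilon_i$ for large $i$. This is clear if $\varepsilon_i$ is eventually constant. Otherwise, $\|g\|$ is small at each late reduction, so every $f^j$ is maximal somewhere in the sampling ball. Then $s\lesssim\varepsilon$ and $\|x\|\lesssim\varepsilon^q$. Since $q\ge1/2$, the claim follows from (5.4) and the monotonicity of $\psi(z_i)$.

Each late success thus multiplies the nonincreasing quantity $\varepsilon_i\psi(z_i)$ by at most a fixed factor less than 1. Since $\psi(z_i)^2\lesssim\varepsilon_i\psi(z_i)$, the theorem follows. ¤

When $\psi$ is bounded below, it is known that almost surely every cluster point of (5.1) is stationary [2], [6]. If $\psi$ is convex, (5.2) makes $\hat z$ its only stationary point and makes its level sets bounded. The event $z_i\to\hat z$ then has probability one.

## 6. CONCLUSION

The vertex hypothesis of Pironneau and Polak cannot simply be removed from their theorem. With any of their exponents, procedure 1 is sublinear on an open set of nondegenerate problems. Changing the normalization set removes neither this behavior nor the rate $1/i$ of procedure 2. Zoutendijk's subproblem (2.4) is nevertheless sufficient for linear convergence. A square root in the test achieves it on nondegenerate problems, and a second threshold achieves it on all problems satisfying (2.2).

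These results concern the order of convergence, and the constants may be poor. Those in Theorems (3.1) and (4.3) depend on the angles between the active gradients, unlike the bound in [9] for the first method of Pironneau and Polak. The constant in Theorem (5.3) rests on a very small probability and is unlikely to describe observed performance. We also do not know whether $q=1/2$ with the Euclidean ball can fail on a degenerate problem whose data are smoother than those of Theorem (3.13).
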